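\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Kset}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Does Tracking Cost?\\The Movement Budget of an Arbitrary Comparator Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner must compete with every trajectory in a class $\U$, on convex Lipschitz losses, while its own total movement may not exceed $S$. We determine how large $S$ has to be. For every class containing the constant sequences, every norm, every horizon and every regret target $R$, the least sufficient budget is $W(R)+\Pi(R)$, up to universal constant factors in the budget and the target. No logarithmic or dimension factor is lost. The \emph{prediction cost} $W$ comes from the Rademacher complexity of $\U$ on blocks of rounds. The \emph{relay distance} $\Pi$ is the distance needed to follow several comparators in turn, when the tolerated error doubles at each handover. The same two quantities give the exact feasibility threshold: sublinear regret is possible if and only if, at every fixed accuracy, $W=o(S)$ and $\Pi\le(1+o(1))S$. In fixed dimension the first condition can be stated through metric entropy. As consequences, $K$ staggered square waves of length $P$ have threshold exactly $KP$, H\"older classes have a phase transition at the random-walk exponent, and a latent dynamical system can be tracked exactly when its observed entropy is zero and the budget covers its largest ergodic mean speed.
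\end{abstract}

\section{Introduction}

In non-stationary online convex optimization, the benchmark is a trajectory $u_1,\dots,u_T$, and its difficulty is usually summarized by its path length $P$ \cite{zinkevich,zlz}. Patel \cite{patel} asked what remains possible when the learner's own path length is capped at $S$. On a domain of diameter $D$, that paper proves linear regret for $S\le cP$, and sublinear regret when $S/(D+P)\to\infty$ and $P=o(DT)$.

It also argues that path length is the wrong measure for this problem, since a long path may stay in a small region. It proposes to separate \emph{prediction}, finding out where to be, from \emph{intervention}, paying to get there. No quantity measuring either is given. The rate above the threshold, the constant at the threshold and the case of latent dynamics are left open.

We identify both quantities, for arbitrary comparator classes. Neither is the distance needed to follow a single comparator. Suppose that there are two moving comparators. One oscillates in the first half of the horizon and the other in the second half, each travelling a distance $P$. There is almost nothing to predict, and either one can be followed with budget $P$. Yet the learner needs $2P$. It must follow the first, because the losses may vanish after half time. It must then follow the second, because the losses may become much steeper. Repeating this argument gives the relay distance $\Pi$. Separately, a learner that must discover the best comparator has to move in response to noise. This gives the prediction cost $W$.

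Theorem~\ref{thm:main} shows that there is no further obstruction: the budget needed is $W+\Pi$ up to universal constants. Theorem~\ref{thm:sharp} gives a necessary and sufficient condition for sublinear regret, with the exact constant. Section~\ref{sec:cons} applies them to the questions of \cite{patel}. The appendices contain the algorithm, related work, limitations and all proofs.

\section{Problem Setup}\label{sec:setup}

\paragraph{Protocol.}
Let $\|\cdot\|$ be any norm on $\R^d$, and let $Z$ be the unit ball of its dual norm $\|\cdot\|_*$. Let $\Kset\subset\R^d$ be compact and convex, with diameter $D>0$. In round $t=1,\dots,T$ the learner plays $x_t\in\Kset$ and is then shown a convex $1$-Lipschitz loss $f_t:\Kset\to\R$. For $G$-Lipschitz losses, multiply all regrets by $G$. Each $f_t$ has a subgradient in $Z$ at every point of $\Kset$, since it extends to a convex $1$-Lipschitz function on $\R^d$.

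\paragraph{Comparators and windows.}
The learner knows a class $\U\subseteq\Kset^T$. We assume throughout that $\U$ contains the constant sequences, so that dynamic regret dominates static regret. A \emph{window} is a possibly empty interval of rounds. We write $I_0<I_1<\cdots$ for disjoint windows listed in time order. For sequences $u,v$ in $\R^d$, put
\[
\len_I(v)=\sum_{t:\ t-1,\,t\in I}\|v_t-v_{t-1}\|,
\qquad
\err_I(u,v)=\sum_{t\in I}\|u_t-v_t\|.
\]

\paragraph{Regret and movement.}
The regret on a window is
\[
\Reg_I=\sup_{u\in\U}\sum_{t\in I}\big[f_t(x_t)-f_t(u_t)\big].
\]
It satisfies $|\Reg_I|\le D|I|$ and is subadditive over partitions of $I$. A learner \emph{has regret $R$ and budget $S$} if $\Reg_{[1,T]}\le R$ and $\len_{[1,T]}(x)\le S$ on every loss sequence. We consider deterministic learners. Replacing a randomized learner by its mean shows that the lower bounds also hold when both guarantees are required only in expectation.

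\paragraph{Unconstrained benchmark.}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For an integer $b\ge1$, define
\begin{equation}\label{eq:rho}
\rho(b)=\sup\ \Ex\,\sup_{u\in\U}\ \sum_{i=1}^n\sigma_i\Big\langle z_i,\sum_{t\in B_i}u_t\Big\rangle .
\end{equation}
The outer supremum is over $n$, windows $B_1<\dots<B_n$ of at most $b$ rounds each, and functions $z_i=z_i(\sigma_1,\dots,\sigma_{i-1})\in Z$. This is sequential Rademacher complexity with each sign held for a block of rounds. Without a budget, the minimax regret lies between $\rho(1)$ and $2\rho(1)$ \cite{rst}.

\paragraph{The budgeted problem.}
Let $S^*(R)$ be the infimum of the budgets of learners with regret $R$, where $\inf\emptyset=\infty$. We want to compute $S^*$ from $\U$.

\section{The Movement Budget of a Comparator Class}\label{sec:main}

For $R>0$, the \emph{prediction cost} is the least slope of a line that starts at height $R$ and stays above $\rho$:
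\begin{equation}\label{eq:W}
W(R)=\inf\{w\ge0:\ \rho(b)\le R+(b-1)w\ \text{ for all } b\ge1\}.
\end{equation}
Next, let $L(I,E)$ be the distance needed to follow a known comparator on the window $I$ with total error $E$:
\begin{equation}\label{eq:L}
L(I,E)=\sup_{u\in\U}\ \inf\{\len_I(v):\ v\in(\R^d)^I,\ \err_I(u,v)\le E\}.
\end{equation}
It is nondecreasing in $I$, nonincreasing in $E$, and zero for $E\ge DT$. The \emph{relay distance} is
\begin{equation}\label{eq:Pi}
\Pi(R)=\max_{I_0<I_1<I_2<\cdots}\ \sum_{j\ge0}L(I_j,2^jR).
\end{equation}
Each window may use a different comparator, and later windows tolerate more error.

\begin{theorem}[The cost of tracking]\label{thm:main}
For every norm, domain, horizon and class as above, and every $R>0$:
\begin{enumerate}
\item \textbf{(Impossibility.)} A learner with regret $R$ needs budget at least $W(R)$. A learner with regret $R/6$ needs budget at least $\Pi(R)/16$.
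\item \textbf{(Achievability.)} If $W(R)<\infty$, some learner has regret $70R$ and budget $15000\,(W(R)+\Pi(R))$.
\end{enumerate}
In particular,
\[
\tfrac1{15000}\,S^*(70R)\ \le\ W(R)+\Pi(R)\ \le\ 17\,S^*(R/6).
\]
\end{theorem}

The first lower bound holds a random loss fixed on each block, so the learner can profit only by moving inside blocks. The second uses duality to turn each term of \eqref{eq:Pi} into a linear loss. The stakes grow from window to window, and the losses may stop after any of them.

The upper bound charges the learner an internal price for movement. Whenever the learner moves much more than the comparators need to, it must have gained a lead over all of them. It uses that lead to raise the price. When the comparators move fast, the lead shrinks and the price is revised. The main step is to set these prices from the remaining relay distance, so that every phase is paid for by a drop in one potential.

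The constants in Theorem~\ref{thm:main} hide the location of the feasibility threshold. The next result finds it exactly. Let $H_T(\eps)$ be the logarithm of the least size of a subset of $\U$ that approximates every member of $\U$ with $\err_{[1,T]}\le\eps DT$.

\begin{theorem}[Exact feasibility threshold]\label{thm:sharp}
Fix $D$. Let the norm, dimension, domain, class and budget $S>0$ depend on $T$ in any way. Regret $o(DT)$ is achievable with budget $S$ if and only if, for every $\eps>0$,
\[
\text{\textup{(a)}}\quad \lim_{T\to\infty}\frac{W(\eps DT)}{S}=0,
\qquad\qquad
\text{\textup{(b)}}\quad \limsup_{T\to\infty}\frac{\Pi(\eps DT)}{S}\le1 .
\]
If the domain and norm are fixed, the statement remains true with \textup{(a)} replaced by
\[
\text{\textup{(a$'$)}}\quad H_T(\eps)=o\big(\min\{S/D,\,T\}\big).
\]
\end{theorem}

The two costs therefore enter differently. The budget must exceed the prediction cost by an unbounded factor, but it only has to cover the relay distance once.

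\section{Rates and Thresholds for Concrete Classes}\label{sec:cons}

We write $\asymp$ for equality up to constant factors. The quickest consequence concerns the class defined by path length.

\begin{corollary}[Path length]\label{cor:path}
In the Euclidean norm, let $\U$ consist of all sequences of path length at most $P\le DT$. The minimax regret with budget $S>0$ is
\[
\asymp\ \min\Big\{DT,\ \sqrt{D(D+P)T}+\frac{D(D+P)T}{S}\Big\}.
\]
\end{corollary}

So the upper bound of \cite{patel} is tight against this class, and no constant multiple of $P$ is a sufficient budget. The lower bound uses only prediction. Distance alone gives a much milder law.

\begin{corollary}[Few trajectories]\label{cor:few}
In the Euclidean norm, let $\U$ consist of the constants and $K\ge1$ sequences of path length at most $P$.
\begin{enumerate}
\item For a universal $C$, all $0<\eps\le1/2$ and all $T\ge C\log(2K)/\eps^2$,
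\[
S^*(\eps DT)\le C\Big(\frac{D\log (2K)}{\eps}+P\log\frac1\eps\Big).
\]
\item Let $\Kset=[0,D]$ and split time into $K$ equal epochs. Let the $k$th sequence alternate between $0$ and $D$ on $n+1\ge2$ equal blocks of epoch $k$, and stand still before and after, so that $P=nD$. For fixed $K$ and $n\to\infty$, sublinear regret is possible if and only if $\liminf S/P\ge K$. For small $\eps$ and $K=\lfloor\frac12\log_2(1/\eps)\rfloor$, we have $S^*(\eps DT)\ge KP/32$.
\end{enumerate}
\end{corollary}

The case $K=1$ places the transition for one square wave at $S=P$, where \cite{patel} observed it numerically. The last claim shows that the factor $\log(1/\eps)$ is necessary.

Next we consider trajectories that are long but have small local range. The value $\alpha=1/2$ is the scaling exponent of a random walk.

\begin{corollary}[Rough comparators]\label{cor:holder}
Fix $0<\alpha<1$. Let $\Kset=[0,1]$ and $\U=\{u:|u_s-u_t|\le(|s-t|/T)^\alpha\text{ for all }s,t\}$. For small $\eps$, and $T$ a power of two that is large enough in terms of $\eps$ and $\alpha$,
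\[
S^*(\eps T)\ \asymp_\alpha\
\begin{cases}
\eps^{-1},&\alpha>1/2,\\
\eps^{-1}\log^2(1/\eps),&\alpha=1/2,\\
\eps^{1-1/\alpha},&\alpha<1/2.
\end{cases}
\]
\end{corollary}

These budgets do not grow with $T$, although the class contains paths of length of order $T^{1-\alpha}$.

Finally, let $\Theta$ be a continuous self-map of a compact metric space $X$, and let $\phi:X\to\Kset$ be continuous. Let $\U$ consist of the constants and the sequences $(\phi(\Theta^{t-1}\omega))_{t\le T}$ for $\omega\in X$. Let $N_T(\delta)$ be the $\delta$-covering number of $\U$ in the distance $\max_t\|u_t-v_t\|$. The topological entropy of the observed process is $h=\lim_{\delta\to0}\limsup_T T^{-1}\log N_T(\delta)$.

\begin{corollary}[Latent dynamics]\label{cor:dyn}
For $s>0$, sublinear regret is possible with budget $sT$ if and only if
\[
h=0\qquad\text{and}\qquad s\ \ge\ s^*:=\max_{\nu}\int\|\phi\circ\Theta-\phi\|\,d\nu ,
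\]
where $\nu$ ranges over the $\Theta$-invariant probability measures.
\end{corollary}

The nearest earlier results each treat one class in the Euclidean norm. Wang, Wan, Yang and Zhang \cite{wwyz} found the minimax static regret under a hard distance budget, and Patel \cite{patel} studied the path-length class. Recent work on movement costs \cite{qiu,jeqz} adds a given penalty to the loss. A fixed penalty does not force the learner to choose between spending and saving, and that choice is what $\Pi$ measures. Appendix~\ref{app:related} gives the sources of the ideas used in the proofs.

\appendix

\section{The Relay Algorithm}\label{app:alg}

Both upper bounds call a subroutine that treats movement as having a fixed price $\lambda$. It is constructed in Appendix~\ref{app:priced}.

\begin{proposition}[Tracking at a fixed price]\label{prop:priced}
Let $\lambda\ge0$, let $b\in\{1,\dots,T\}$, and let $a$ be a round. There is a learner starting in round $a$ such that, for all losses, all windows $I=[a,t]$ and all $E\ge0$,
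\begin{equation}\label{eq:priced}
\Reg_I+\lambda\len_I(x)\ \le\ (\lambda+b-1)\,L(I,E)+\Big(1+\frac\lambda b\Big)\big(2E+6\rho(b)\big).
\end{equation}
\end{proposition}

Fix $R$, put $M=W(R)+\Pi(R)$, and suppose that $0<M<\infty$. For $j\ge0$ and $1\le t\le T+1$, the relay distance remaining from round $t$ and level $j$ is
\[
\Pi_j(t)=\max_{I_j<I_{j+1}<\cdots\ \text{in }[t,T]}\ \sum_{i\ge j}L(I_i,2^iR).
\]
Set $\Pi_j=\Pi_0$ for $j<0$. For $j\ge0$, define a smoothed version and its decrement:
\begin{equation}\label{eq:Phi}
\Phi_j(t)=2^{1-j}M+\sum_{k\in\mathbb Z}2^{-|k|}\,\Pi_{j+k}(t),
\qquad
\Delta_j(t)=\Phi_j(t)-\Phi_{j+1}(t).
\end{equation}

The algorithm runs in phases, beginning at level $0$. A phase that starts in round $a$ at level $j$ sets
\begin{equation}\label{eq:param}
E=2^jR,\qquad m=13\,\Delta_j(a),\qquad \lambda=E/m,\qquad b=\lceil\lambda\rceil .
\end{equation}
If $b>T$, the learner stands still until the horizon. Otherwise it runs a fresh copy of the subroutine. After each round $t<T$ it checks the following rules in order.
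\begin{itemize}
\item \textbf{Up.} If $\len_{[a,t]}(x)\ge210\,m$, a new phase starts at level $j+1$.
\item \textbf{Down.} Otherwise, if $L([a,t],E)\ge m$, a new phase starts at level $j-1$.
\end{itemize}
We will see that the level records the learner's lead over the best comparator, and that it never becomes negative.

\section{Related Work}\label{app:related}

\paragraph{Dynamic regret and comparator complexity.}
Path-length bounds are due to Zinkevich \cite{zinkevich}, and their optimal form to Zhang, Lu and Zhou \cite{zlz}. Dynamical models \cite{hw} and wavelet-based measures \cite{zcp,jo} give finer upper bounds when movement is free. Sequential Rademacher complexity describes general classes in that setting \cite{rst}. The potential and the symmetrization step in Appendix~\ref{app:priced} come from \cite{rst,rss}. The inner problem in \eqref{eq:L} is the constrained form of $L^1$ total-variation approximation \cite{ce}.

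\paragraph{Movement as a penalty.}
Path-length bounds with a movement penalty appear in \cite{zjly,qiu,jeqz}. Blocking is standard in that literature. Regrouping linearized losses with memory by decision variable is also a known device; see for instance \cite{mi}. Proposition~\ref{prop:priced} combines these ideas, and we use it only as a tool.

\paragraph{Hard budgets.}
Holding the adversary's loss fixed on blocks is the idea behind the lower bound of \cite{wwyz}. The conflict between spending and saving is known from constrained online learning \cite{mty}. Rising stakes with an unknown stopping time produce logarithmic lower bounds in one-way trading \cite{efkt} and in adversarial bandits with knapsacks \cite{isss}. Sublinear regret in knapsack models has been obtained against benchmarks that spend nearly uniformly or follow a plan \cite{blmsx,stradi}; see also \cite{blmsx2}. The price update in Appendix~\ref{app:sharp} is a virtual queue \cite{neely}. To our knowledge the relay distance, the matching algorithm and both characterizations are new.

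\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Comparators & Movement & Result\\
\midrule
\cite{rst} & any class & free & minimax regret\\
\cite{zjly,qiu,jeqz} & path length & penalty & regret plus penalty\\
\cite{wwyz} & constant & hard budget & minimax regret\\
\cite{patel} & path length & hard budget & scale of the threshold\\
This paper & any class with constants & hard budget & least budget, exact threshold\\
\bottomrule
\end{tabular}
\caption{Comparison with earlier results.}
\end{table}

\section{Limitations and Open Problems}

\paragraph{Computation.}
The algorithms know $\U$ and $T$, evaluate Rademacher potentials and solve fixed-point problems. We make no claim about running time.

\paragraph{Constants.}
The constants in Theorem~\ref{thm:main} are not optimized. Theorem~\ref{thm:sharp} is exact, but it does not give the limiting regret per round below the threshold.

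\paragraph{Scope.}
We use full-information feedback and allow all convex Lipschitz losses. Comparators need not minimize the losses. In particular, Corollary~\ref{cor:path} does not claim a lower bound for the variant in which $u_t$ must minimize $f_t$.

\section{Conclusion}

A movement budget pays for reacting to noise and for following comparators one after another. These two costs determine the budget for every regret target up to universal constants, and they decide exactly when sublinear regret is possible.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Two lemmas}

We use Khinchin's inequality in the form $\Ex|\sum_i a_i\sigma_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ \cite{szarek}.

\begin{lemma}\label{lem:rho}
The function $\rho$ is nondecreasing. For all integers $b,k\ge1$,
\[
\tfrac12D\min\{b,T\}\le\rho(b)\le DT,
\qquad
\rho(kb)\le2\sqrt k\,\rho(b).
\]
\end{lemma}

\begin{proof}
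Monotonicity is clear. Subtracting a fixed point of $\Kset$ from every $u_t$ does not change the expectation in \eqref{eq:rho}, so $\rho(b)\le DT$. For the lower bound, use one block of $\min\{b,T\}$ rounds, two constant comparators $x,x'$ at distance $D$, and $z\in Z$ with $\ip z{x-x'}=D$.

For the last claim, let $k'\in\{k,k+1\}$ be odd. Take blocks $B_i$ and functions $z_i$ admissible for $\rho(kb)$. Split each $B_i$ into $k'$ windows of at most $b$ rounds, with independent signs $\sigma_{i1},\dots,\sigma_{ik'}$. Let $\xi_i$ be the majority of these signs, and use the vector $z_i(\xi_1,\dots,\xi_{i-1})$ on all $k'$ windows. This choice is admissible for $\rho(b)$. The $\xi_i$ are independent uniform signs. By symmetry,
\[
\Ex[\sigma_{il}\mid\xi]=\kappa\,\xi_i,
\qquad
\kappa=\frac1{k'}\,\Ex\Big|\sum_{l}\sigma_{il}\Big|\ge\frac1{\sqrt{2k'}}\ge\frac1{2\sqrt k}.
\]
Jensen's inequality, conditionally on $\xi$, gives $\rho(b)\ge\kappa\,\rho(kb)$.
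\end{proof}

\begin{lemma}\label{lem:avg}
Let $B_1,\dots,B_k\subseteq I$ be adjacent blocks of exactly $b$ rounds, and let $\bar u_i$ be the mean of $u$ on $B_i$. For all sequences $u,v$,
\begin{align}
\sum_{i=1}^k\sum_{t\in B_i}\|u_t-\bar u_i\|&\le(b-1)\len_I(v)+2\err_I(u,v),\label{eq:avg1}\\
\sum_{i=2}^k\|\bar u_i-\bar u_{i-1}\|&\le\len_I(v)+\tfrac2b\err_I(u,v).\label{eq:avg2}
\end{align}
\end{lemma}

\begin{proof}
We have $b\sum_i\|\bar u_i-\bar v_i\|\le\err_I(u,v)$, so by the triangle inequality it suffices to treat $u=v$. For $t\in B_i$ we have $\|v_t-\bar v_i\|\le\frac{b-1}b\len_{B_i}(v)$, which gives \eqref{eq:avg1}. The sequence $(\bar v_i)$ is the average of $b$ subsequences of $v$, one for each position within a block. Each has length at most $\len_I(v)$, which gives \eqref{eq:avg2}.
\end{proof}

\subsection{Impossibility}

\paragraph{The prediction cost.}
Consider a learner with regret $r$ and budget $S$. Take blocks and vectors as in \eqref{eq:rho}. Let $f_t(x)=-\sigma_i\ip{z_i}x$ for $t\in B_i$, and let $f_t=0$ outside the blocks. If $a_i$ is the first round of $B_i$, then $(z_i,x_{a_i})$ is independent of $\sigma_i$. Therefore
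\[
\Ex\sum_{t\in B_i}\sigma_i\ip{z_i}{x_t}
=\Ex\sum_{t\in B_i}\sigma_i\ip{z_i}{x_t-x_{a_i}}
\le(b-1)\,\Ex\len_{B_i}(x).
\]
Summing over blocks gives
\begin{equation}\label{eq:lbW}
\rho(b)\le r+(b-1)S\qquad\text{for all }b\ge1 .
\end{equation}
Thus $S\ge W(r)$.

\paragraph{Choosing the windows.}
Now consider a learner with regret $R/6$ and budget $S$. Take windows attaining $\Pi(R)$, and retain either those with even index or those with odd index, whichever contribute more. Put $E_k=4^kR$. Since $L$ is nonincreasing in $E$, we obtain windows $J_0<J_1<\cdots$ with $\sum_kL(J_k,E_k)\ge\Pi(R)/2$.

Fix $0<\theta<1$ and let $\ell_k=\theta L(J_k,E_k)$. Only finitely many $\ell_k$ are nonzero. Let
\[
A=\{i:\ \ell_i>0\ \text{ and }\ \ell_k\le2^{k-i}\ell_i\ \text{ for all }k>i\}.
\]
If $\ell_i>0$, any maximizer $k\ge i$ of $2^{-k}\ell_k$ lies in $A$ and satisfies $\ell_i\le2^{i-k}\ell_k$. Hence
\begin{equation}\label{eq:kept}
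\theta\,\Pi(R)/2\le\sum_i\ell_i\le2\sum_{k\in A}\ell_k .
\end{equation}

\paragraph{The loss on one window.}
Fix $k\in A$. Because $\ell_k<L(J_k,E_k)$, the restriction of some $u\in\U$ to $J_k$ lies outside
\[
\Big\{v+e:\ \len_{J_k}(v)\le\ell_k,\ \sum_{t\in J_k}\|e_t\|\le E_k\Big\}.
\]
This set is convex. It is closed, being the sum of a closed set and a compact set. Separation gives a linear functional $\psi_k(v)=\sum_{t\in J_k}\ip{z_t}{v_t}$ with
\[
\sup_{u\in\U}|\psi_k(u)|\ >\ \sup_{\len_{J_k}(v)\le\ell_k}\psi_k(v)\ +\ E_k\max_{t\in J_k}\|z_t\|_* .
\]
Both terms on the right are nonnegative, and the inequality is preserved if $\psi_k$ is multiplied by any nonzero real number. Normalize so that $\sup_\U\psi_k=\sup_\U|\psi_k|=E_k$. Then $z_t\in Z$, and by homogeneity
\begin{equation}\label{eq:dual}
\psi_k(v)\le E_k\,\len_{J_k}(v)/\ell_k\qquad\text{for every }v .
\end{equation}

\paragraph{Summing.}
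Use the losses $f_t(x)=-\ip{z_t}x$ on the windows $J_k$ with $k\in A$, and zero elsewhere. Let $s_k=\len_{J_k}(x)$ on this loss sequence, so that $\sum_ks_k\le S$.

Fix $k\in A$ and replace all losses after $J_k$ by zero. The learner's decisions through $J_k$ do not change. The supremum of the comparators' total gains is at least $E_k-\sum_{i<k}E_i\ge\frac23E_k$. Since $R\le E_k$, the learner must gain at least $\frac12E_k$. By \eqref{eq:dual},
\[
\sum_{i\in A,\ i\le k}4^{i-k}\,\frac{s_i}{\ell_i}\ \ge\ \frac12 .
\]
Multiply by $\ell_k$, sum over $k\in A$, and use $\ell_k\le2^{k-i}\ell_i$ for $i\in A$:
\[
\frac12\sum_{k\in A}\ell_k\le\sum_{i\in A}s_i\sum_{k\ge i}2^{i-k}\le2S .
\]
With \eqref{eq:kept} and $\theta\to1$, this gives $\Pi(R)\le16S$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:priced}}\label{app:priced}

Starting in round $a$, cut time into complete blocks $B_1,\dots,B_n$ of $b$ rounds. The learner plays one point $y_i$ throughout $B_i$. It stands still on any rounds left over, at an arbitrary point if $n=0$. Let $\bar u_i\in\Kset$ be the mean of $u$ on $B_i$.

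\paragraph{A potential for the block game.}
For $z_1,\dots,z_n\in\R^d$, define by backward recursion
\begin{align*}
V_n(z_1,\dots,z_n)&=\sup_{u\in\U}\Big(-\sum_{i=1}^n\ip{z_i}{\bar u_i}\Big),\\
V_{i-1}(z_{<i})&=\sup_{\zeta\in Z}\ \tfrac12\big[V_i(z_{<i},2\zeta)+V_i(z_{<i},-2\zeta)\big].
\end{align*}
These functions are convex and Lipschitz. Unfolding the recursion gives $V_0\le2\rho(b)/b$. Choosing $\zeta=0$ repeatedly gives $V_k(z_1,\dots,z_k)\ge-\sum_{i\le k}\ip{z_i}{\bar u_i}$ for every $u\in\U$. Put
\[
Y_i(z_{<i})=\{y\in\Kset:\ \ip zy+V_i(z_{<i},z)\le V_{i-1}(z_{<i})\ \text{ for all }z\in Z\}.
\]
This correspondence has convex values and a closed graph.

Its values are also nonempty. Let $z,z'$ be independent with the same finitely supported law on $Z$. For every $u\in\U$ we have $\min_{y\in\Kset}\ip{\Ex z}y\le\ip{\Ex z}{\bar u_i}$. This gives the first inequality below for $V_n$, and the recursion preserves it:
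\[
\min_{y\in\Kset}\ip{\Ex z}y+\Ex V_i(z_{<i},z)
\le\Ex V_i(z_{<i},z-\Ex z)
\le\Ex V_i(z_{<i},z-z')
\le V_{i-1}(z_{<i}).
\]
The second inequality is Jensen's. The third holds because $z-z'$ is symmetric and lies in $2Z$. By the minimax theorem, every finite set of the constraints defining $Y_i$ can be met. By compactness of $\Kset$, all of them can.

\paragraph{The learner.}
Let $\mu=\lambda/b$. Choose $y_1\in Y_1$ and set $h_1=0$. During $B_i$, take subgradients $g_t\in Z$ of $f_t$ at $y_i$, and let $\bar g_i$ be their mean. For $h\in Z$, put
\[
z_i(h)=\frac{\bar g_i+\mu(h_i-h)}{1+2\mu}\in Z .
\]
If $i<n$, consider the correspondence on $\Kset\times Z$ given by
\[
(y,h)\ \longmapsto\ Y_{i+1}\big(z_1,\dots,z_{i-1},z_i(h)\big)\times\operatorname*{argmax}_{h'\in Z}\ip{h'}{y-y_i}.
\]
It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $(y_{i+1},h_{i+1})$. Set $z_i=z_i(h_{i+1})$. Then
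\[
y_{i+1}\in Y_{i+1}(z_1,\dots,z_i),\qquad \ip{h_{i+1}}{y_{i+1}-y_i}=\|y_{i+1}-y_i\|.
\]
Only losses from $B_1,\dots,B_i$ were used to choose $y_{i+1}$.

\paragraph{Analysis.}
Suppose that $I$ contains exactly $k\ge1$ complete blocks, and fix $u\in\U$. Add the inequalities defining $Y_1,\dots,Y_k$ at the vectors $z_1,\dots,z_{k-1},z_k(0)$. They telescope to
\[
\sum_{i<k}\ip{z_i}{y_i-\bar u_i}+\ip{z_k(0)}{y_k-\bar u_k}\le V_0\le2\rho(b)/b .
\]
Multiply by $b(1+2\mu)$. The terms containing the $h_i$ sum to
\[
\lambda\sum_{i=2}^k\ip{h_i}{(y_i-y_{i-1})-(\bar u_i-\bar u_{i-1})}.
\]
Consequently,
\[
b\sum_{i=1}^k\ip{\bar g_i}{y_i-\bar u_i}+\lambda\sum_{i=2}^k\|y_i-y_{i-1}\|
\le\lambda\sum_{i=2}^k\|\bar u_i-\bar u_{i-1}\|+2(1+2\mu)\rho(b).
\]
For $t\in B_i$, convexity gives $f_t(y_i)-f_t(u_t)\le\ip{g_t}{y_i-\bar u_i}+\|u_t-\bar u_i\|$. Take any $v$ with $\err_I(u,v)\le E$. By Lemma~\ref{lem:avg}, regret against $u$ plus $\lambda$ times movement on the complete blocks is at most
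\[
(\lambda+b-1)\len_I(v)+2(1+\mu)E+2(1+2\mu)\rho(b).
\]
This also holds trivially if $k=0$. The rest of $I$ has fewer than $b$ rounds and at most one move. It adds at most $(b+\lambda)D\le2(1+\mu)\rho(b)$, by Lemma~\ref{lem:rho}. Taking the infimum over $v$ and the supremum over $u$ proves \eqref{eq:priced}. \hfill$\square$

\subsection{Achievability}

If $M=0$, then $DT/2\le\rho(T)\le R$, and standing still has regret at most $2R$. Assume $M>0$ and run the algorithm of Appendix~\ref{app:alg}.

\paragraph{The decrements.}
The quantity $\Pi_j(t)$ is nonincreasing in both $j$ and $t$, and it is at most $M$. From \eqref{eq:Phi},
\[
\Delta_j=2^{-j}M+\sum_{k\in\mathbb Z}2^{-|k|}(\Pi_{j+k}-\Pi_{j+k+1}),
\]
and all terms are nonnegative. Hence, in every round,
\begin{equation}\label{eq:Delta}
\Delta_j\ge2^{-j}M,\qquad \Delta_j\ge\Pi_j-\Pi_{j+1},\qquad \Delta_{j-1}\le2\Delta_j\ \ (j\ge1).
\end{equation}
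Also $\Phi_0(1)\le5M$. At level $0$ we have $m\ge13M>L(I,R)$ for every $I$. So the Down rule never applies there, and the algorithm is well defined.

\paragraph{One phase.}
Let $b_0=\lceil R/M\rceil$. By \eqref{eq:W}, $\rho(b_0)\le2R$. By \eqref{eq:param} and \eqref{eq:Delta}, $\lambda\le4^jR/M$, so $b\le4^jb_0$. Lemma~\ref{lem:rho} gives
\[
\rho(b)\le2\cdot2^j\cdot2R=4E .
\]
If $b>T$, the same lemma gives $DT\le8E$, so standing still incurs regret at most $8E$.

If $b\le T$, it gives $bD\le8E$, and hence $D\le8E/\lambda=8m$. Let the phase be $I=[a,t]$. Neither rule applied before round $t$, so $L([a,t-1],E)<m$. We have $b-1\le\lambda\le b$. Thus the right side of \eqref{eq:priced} on $[a,t-1]$ is at most $2\lambda m+2(2E+24E)=54E$. Round $t$ adds at most $(1+\lambda)D\le2bD\le16E$. Therefore
\begin{equation}\label{eq:phase}
\Reg_I+\lambda\len_I(x)\le70E .
\end{equation}
The movement in the phase, including the move into round $a$, is at most $210m+2D\le226m$.

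\paragraph{Total regret.}
We claim that whenever a phase starts with parameter $E$, the regrets of the earlier phases sum to at most $140(R-E)$. This holds initially, when $E=R$.

After an Up step, \eqref{eq:phase} gives $\Reg_I\le70E-210E$. The new sum is at most $140(R-2E)$, and the new parameter is $2E$. After a Down step, $\Reg_I\le70E$. The new sum is at most $140(R-E/2)$, and the new parameter is $E/2$. This proves the claim.

The last phase adds at most $70E$. Since $E\ge R$, the total regret is at most $140R-70E\le70R$.

\paragraph{Total movement.}
Consider a phase $[a,t]$ at level $j$, followed by a phase at level $j'$. Write $\Delta=\Delta_j(a)$. We claim that
\begin{equation}\label{eq:drop}
\Phi_{j'}(t+1)\le\Phi_j(a)-\Delta .
\end{equation}
For an Up step, $\Phi_{j+1}(t+1)\le\Phi_{j+1}(a)=\Phi_j(a)-\Delta$.

For a Down step, take $I_j=[a,t]$ in the definition of $\Pi_j(a)$. This gives $\Pi_j(a)\ge m+\Pi_{j+1}(t+1)$. By \eqref{eq:Delta},
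\[
\Pi_{j+1}(a)-\Pi_{j+1}(t+1)\ge m-\Delta=12\Delta .
\]
The function $\Pi_{j+1}$ has weight $1/4$ in $\Phi_{j-1}$, and the other terms do not increase with time. So
\[
\Phi_{j-1}(t+1)\le\Phi_{j-1}(a)-3\Delta=\Phi_j(a)+\Delta_{j-1}(a)-3\Delta\le\Phi_j(a)-\Delta .
\]
This proves \eqref{eq:drop}. In the last phase, $\Delta\le\Phi_j(a)$ because $\Phi_{j+1}\ge0$. The values of $\Delta$ over all phases therefore sum to at most $\Phi_0(1)\le5M$. The total movement is at most $226\cdot13\cdot5M<15000M$.

The final display of the theorem follows from its two parts and the monotonicity of $S^*$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Rescale so that $D=1$. Condition (a) forces $S\to\infty$, because $\rho(T)\ge T/2$ gives $W(T/4)\ge1/4$.

\subsection{Impossibility}

Suppose that regret $r=o(T)$ is achieved with budget $S$. Fix $0<\eps\le1$.

\paragraph{Condition (a).}
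Fix $\delta>0$ and an integer $k\ge16/(\eps\delta)^2$. If $(b-1)\delta S\ge T$, then $\rho(b)\le(b-1)\delta S$ trivially. Otherwise let $b'=\lceil b/k\rceil$, so that $b'-1\le(b-1)/k$. By Lemma~\ref{lem:rho} and \eqref{eq:lbW},
\[
\rho(b)\le2\sqrt k\,\rho(b')\le2\sqrt k\Big(r+\frac T{k\delta}\Big)\le\eps T
\]
for large $T$, uniformly in $b$. So $W(\eps T)\le\delta S$ eventually.

\paragraph{Condition (b).}
Choose $K\ge1$ with $2^K\eps\ge1$. Only the indices $j<K$ contribute to $\Pi(\eps T)$. Take any windows $I_0<\dots<I_{K-1}$ and any comparators $u^0,\dots,u^{K-1}\in\U$. Let $w_j=(\eps/2)^{K-j}$. Use $f_t(x)=w_j\|x-u^j_t\|$ on $I_j$, and zero losses elsewhere.

If the losses are cut off after $I_j$, then $u^j$ has total loss at most $\eps w_jT/2$. The cut does not affect earlier decisions, and all losses are nonnegative. So, on the uncut sequence,
\[
\err_{I_j}(x,u^j)\le r/w_0+\eps T/2\le\eps T
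\]
for all $j$, once $r\le\eps w_0T/2$. Thus $x$ is admissible in the infimum \eqref{eq:L} for $u^j$ on $I_j$, with error $2^j\eps T$. Since $\sum_j\len_{I_j}(x)\le S$, taking suprema gives $\Pi(\eps T)\le S$.

\subsection{Achievability}

Assume (a) and (b). Fix $\delta\le1/2$ with $1/\delta$ an integer, and put
\[
K=\delta^{-5},\qquad \beta=3\delta^4,\qquad \bar p=4\delta^{-3}.
\]
Choose $\gamma>0$ and then $\eps>0$ so small that $2\gamma+14\eps(1+\bar p/\gamma)\le\delta/K$.

Partition time into windows $I_1<\dots<I_K$ of at most $2T/K$ rounds each. Let $L_k=L(I_k,\eps T)$ and $b=\lceil\gamma T/S\rceil$. For large $T$ we have $b\le T$ and
\begin{equation}\label{eq:large}
\sum_kL_k\le\Pi(2^{-K}\eps T)\le(1+\delta)S,
\qquad
\rho(b)\le\eps T+\gamma T\,\frac{W(\eps T)}S\le2\eps T .
\end{equation}

\paragraph{The learner.}
Start with $Q_1=0$. On $I_k$, run a fresh copy of the learner of Proposition~\ref{prop:priced} with block length $b$ and price $\lambda_k=p_kT/S$, where $p_k=\delta+Q_k/\delta^2$. Then set
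\[
e_k=\frac{\len_{I_k}(x)-L_k}S,\qquad c_k=\max\{e_k,-\beta\},\qquad Q_{k+1}=\max\{Q_k+c_k,\,0\}.
\]

\paragraph{One window.}
Let $r_k=\Reg_{I_k}/T$, so that $|r_k|\le2/K$. We show by induction that
\begin{equation}\label{eq:epoch}
|c_k|\le\beta,\qquad r_k+p_kc_k\le\delta/K .
\end{equation}
The earlier cases give $Q_k\le K\beta=3/\delta$, so $\delta\le p_k\le\bar p$ and $\lambda_k/b\le\bar p/\gamma$. By \eqref{eq:priced} and \eqref{eq:large},
\[
r_k+p_ke_k\le2\gamma+14\eps(1+\bar p/\gamma)\le\delta/K .
\]
In particular $e_k\le3/(K\delta)=\beta$. If $c_k=e_k$, this proves \eqref{eq:epoch}. Otherwise $c_k=-\beta$, and $r_k+p_kc_k\le2/K-\delta\beta<0$.

\paragraph{Summing.}
We have $-\sum_kc_k\le\sum_kL_k/S\le2$. Also $Q_{k+1}^2\le Q_k^2+2Q_kc_k+\beta^2$ and $K\beta^2=9\delta^3$. Summing \eqref{eq:epoch} therefore gives
\[
\sum_kr_k+\frac{Q_{K+1}^2}{2\delta^2}\le\delta+2\delta+\tfrac92\delta\le8\delta .
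\]
So the regret is at most $8\delta T$. Since $\sum_kr_k\ge-1$, we also get $Q_{K+1}\le4\delta$. Hence $\sum_ke_k\le\sum_kc_k\le Q_{K+1}\le4\delta$.

Including the moves between windows, the movement is at most $(1+5\delta)S+K$. This is at most $(1+6\delta)S$ for large $T$. Now fix $x^\circ\in\Kset$, simulate this learner, and play $x^\circ+(x_t-x^\circ)/(1+6\delta)$. The result has budget $S$ and regret $14\delta T$. As $\delta$ can be arbitrarily small, the minimax regret is $o(T)$.

\subsection{The entropy condition}

We use three standard facts \cite{lt}.
\begin{itemize}
\item If $N$ martingales start at zero and their $i$th increments are bounded by $a_i$, the expected maximum of their final values is at most $(2\log N\sum_ia_i^2)^{1/2}$.
\item (Contraction.) If $|c_i|\le q$, then $\Ex\sup_{a\in A}\sum_i\sigma_ic_ia_i\le q\,\Ex\sup_{a\in A}\sum_i\sigma_ia_i$.
\item (Sudakov.) If $A\subset\R^n$ has Euclidean $\eta$-covering number $N$, then $\eta\sqrt{\log N}\le C\,\Ex\sup_{a\in A}\ip ga$, where $g$ is a standard Gaussian vector.
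\end{itemize}

\paragraph{(a$'$) implies (a).}
Write $H=H_T(\eps)$. Replace $\U$ by a net and subtract $x^\circ$. Since $\sum_i|B_i|^2\le bT$, the first fact gives
\[
\rho(b)\le\eps T+\sqrt{2bTH}\le2\eps T+\frac{bH}{2\eps}.
\]
For large $T$ we have $H/(2\eps)\le\eps T$. Then $W(3\eps T)\le H/(2\eps)=o(S)$.

\paragraph{(a) and (b) imply (a$'$).}
Fix $\eps$. Let $b=\lceil\eps T/S\rceil=o(T)$, and use $n=\lfloor T/b\rfloor\le\min\{T,S/\eps\}$ complete blocks. By (b), $L([1,T],\eps T)\le2S$ eventually. By \eqref{eq:avg1}, each $u\in\U$ is then within total error $4\eps T$ of its block means on these blocks. By (a), $\rho(b)\le\eps'T+o(T)$ for every $\eps'>0$, so $\rho(b)=o(T)$.

For $z\in Z$, consider
\[
A_z=\{(\ip z{\bar u_i-x^\circ})_{i\le n}:\ u\in\U\}\subseteq[-1,1]^n .
\]
Its Rademacher average is at most $\rho(b)/b=o(n)$. Truncate Gaussian variables at level $q$ and apply contraction. This bounds the Gaussian average by $q\cdot o(n)+n\,\Ex(|g_1|-q)_+$ for every $q$, so that average is also $o(n)$. By Sudakov's inequality, $A_z$ has a $\theta\sqrt n$-cover of size $e^{o(n)}$ for each fixed $\theta>0$.

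Apply this to $d$ fixed vectors of $Z$ that span the dual space, with $\theta$ small enough. By equivalence of norms, we obtain a partition of $\U$ into $e^{o(n)}$ cells, within each of which $\sum_i\|\bar u_i-\bar u'_i\|\le\eps n$. Two members of a cell have total error at most $9\eps T+b\le10\eps T$. Hence $H_T(10\eps)=o(n)$, which proves (a$'$). \hfill$\square$

\section{Proofs of the Corollaries}

\paragraph{Corollary~\ref{cor:path}.}
The upper bound is \cite[Theorem 2]{patel}. Projected gradient descent with step $\eta$ has movement at most $\eta T$ and regret at most $D(D+2P)/(2\eta)+\eta T/2$, and one takes $\eta=\min\{S/T,\sqrt{D(D+2P)/T}\}$.

For the lower bound, let $N=\min\{T,\lfloor P/D\rfloor+1\}$ and $\tau=\lceil T/N\rceil$. Then $\tau\le4DT/(D+P)$. Partition time into at most $N$ blocks of at most $\tau$ rounds. A comparator may choose either end of a diameter on each block, so $\rho(\tau)\ge DT/2$. Lemma~\ref{lem:rho} with $k=\lceil\tau/b\rceil$ gives $\rho(b)\ge\frac16DT\sqrt{b/\tau}$ for $b\le\tau$. Take
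\[
b=\Big\lceil\min\Big\{\tau,\ \frac1\tau\Big(\frac{DT}{12S}\Big)^2\Big\}\Big\rceil .
\]
Then $(b-1)S\le\frac1{12}DT\sqrt{b/\tau}$. By \eqref{eq:lbW}, the regret is at least
\[
\frac{DT}{12}\sqrt{\frac b\tau}\ \ge\ \frac{DT}{12}\max\Big\{\tau^{-1/2},\ \min\Big\{1,\frac{DT}{12S\tau}\Big\}\Big\},
\]
which has the stated order. \hfill$\square$

\paragraph{Corollary~\ref{cor:few}.}
After subtracting $x^\circ$, the constants contribute at most $D\sqrt{bT}$ to $\rho(b)$, by orthogonality of martingale increments. The other $K$ sequences add at most $D\sqrt{2bT\log(K+1)}$. Let $R=\eps DT/70$. By the AM--GM inequality, $\rho(b)\le R/2+bw$ with $w=O(D\log(2K)/\eps)$. The assumption on $T$ gives $w\le R/2$, so $W(R)\le w$. The sum defining $\Pi(R)$ has at most $\lceil\log_2(70/\eps)\rceil$ nonzero terms, each at most $P$. Theorem~\ref{thm:main} gives part 1.

For part 2, the blocks have length $\tau=T/(K(n+1))$. By \eqref{eq:avg2}, each epoch $I$ satisfies $L(I,E)\ge P-2E/\tau$. Using the epochs as windows, and $D(n+1)\le2P$, we get
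\[
KP\,(1-2^{K+2}\eps)\ \le\ \Pi(\eps DT)\ \le\ \sum_{t=2}^T\max_{u\in\U}|u_t-u_{t-1}|=KP .
\]
For fixed $K$, condition (b) is therefore equivalent to $\liminf S/P\ge K$. In that case $S\to\infty$ while $H_T(\eps)$ stays bounded, so (a$'$) also holds. For $K=\lfloor\frac12\log_2(1/\eps)\rfloor$ and small $\eps$, the display gives $\Pi(6\eps DT)\ge KP/2$, and Theorem~\ref{thm:main} gives the last claim. \hfill$\square$

\paragraph{Corollary~\ref{cor:holder}.}
Constants may depend on $\alpha$. Let $b=T2^{-n}\ge2$ with $n\ge0$. We first show that
\begin{equation}\label{eq:holder}
\rho(b)\asymp Ta_n,\qquad a_n=2^{-n/2}\sum_{k=0}^n2^{(1/2-\alpha)k}.
\end{equation}
Let $u^k$ be the sequence of means of $u$ on the $2^k$ dyadic windows of $T2^{-k}$ rounds, and let $u^{-1}=0$. Then $|u_t-u^k_t|\le2^{-\alpha k}$ for $k\ge0$. On each such window $J$, the difference $u^k-u^{k-1}$ is a constant of size $O(2^{-\alpha k})$. For any blocks and vectors in \eqref{eq:rho},
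\[
\Ex\Big|\sum_i\sigma_iz_i\,|B_i\cap J|\Big|\le\sqrt{b|J|}.
\]
So level $k$ contributes $O(T2^{-n/2}2^{(1/2-\alpha)k})$. The remainder $u-u^n$ contributes at most $T2^{-\alpha n}$. This proves the upper bound in \eqref{eq:holder}.

For the lower bound, let $\Lambda_{kl}$ be the tent of height one on the $l$th dyadic subinterval of $[0,1]$ of length $2^{-k}$. Since $\sum_k2^{-\alpha k}\min\{1,2^k\delta\}=O(\delta^\alpha)$, there is $c>0$ such that
\[
u_t=\tfrac12+c\sum_{k\le n}2^{-\alpha k}\sum_l\pm\Lambda_{kl}(t/T)
\]
belongs to $\U$ for every choice of signs. Use the $2^n$ dyadic blocks and $z_i=1$. A tent of level $k$ has total mass $T2^{-k-1}$, spread over $2^{n-k}$ blocks. By the Khinchin and Cauchy--Schwarz inequalities, its best sign gains at least $c'\,2^{-\alpha k}\,T2^{-k}\,2^{-(n-k)/2}$ in expectation. Summing over tents proves \eqref{eq:holder}.

For large $T$ we have $\rho(1)\le\rho(2)\le\eps T$. By \eqref{eq:holder} and monotonicity, $W(\eps T)$ lies between $c\sup_n2^n(ca_n-\eps)_+$ and $C\sup_n2^n(Ca_n-\eps)_+$. In the three cases, $a_n$ has order $2^{-n/2}$, $(n+1)2^{-n/2}$ and $2^{-\alpha n}$. So $W(\eps T)$ has the three stated orders.

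Finally, $u^k$ has path length $O(2^{(1-\alpha)k})$. Hence $L(I,\delta T)=O(\delta^{1-1/\alpha})$ for every $I$. Summing a geometric series gives $\Pi(\eps T)=O(\eps^{1-1/\alpha})=O(W(\eps T))$. Apply Theorem~\ref{thm:main}. \hfill$\square$

\paragraph{Corollary~\ref{cor:dyn}.}
Let $F=\|\phi\circ\Theta-\phi\|$ and $A_n=\max_\omega\sum_{t=0}^{n-1}F(\Theta^t\omega)$. Since $F$ is continuous, $A_n/n\to\max_\nu\int F\,d\nu=s^*$ \cite{jenkinson}. Therefore $L(I,E)\le A_{|I|}\le s^*|I|+o(T)$, uniformly in $I$. For fixed $\eps$, only boundedly many windows contribute to $\Pi(\eps DT)$. Together with \eqref{eq:avg2} for $b=1$, this gives
\[
A_{T-1}-2\eps DT\le\Pi(\eps DT)\le s^*T+o(T).
\]
So (b) holds for all $\eps$ if and only if $s\ge s^*$.

Condition (a$'$) says that $H_T(\eps)=o(T)$ for every $\eps$. Its equivalence with $h=0$ is standard (compare \cite{gj}), and we recall the argument. A cover in the maximum distance is a cover in the mean distance, so $h=0$ implies (a$'$). Conversely, fix $\delta>0$. A sequence within total error $\eps DT$ of a net element differs from it by more than $\delta$ on at most $\eps DT/\delta$ rounds. Record those rounds, and for each of them a nearest point in a fixed finite $\delta$-net of $\Kset$. There are at most $e^{c(\eps,\delta)T}$ possible records, where $c(\eps,\delta)\to0$ as $\eps\to0$. Hence $\log N_T(2\delta)\le H_T(\eps)+c(\eps,\delta)T$, and (a$'$) gives $h=0$. Theorem~\ref{thm:sharp} completes the proof. \hfill$\square$

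\end{document}
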